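# The Local Price of Adaptation in Estimation of Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sum of the coordinates of a vector observed in white Gaussian noise is estimated by a projection estimate chosen from the data. Golubev's oracle inequality charges $\sigma\sqrt{w\log w}$ for a projection of dimension $w$, whatever the vector. We construct a selection rule for which this penalty is replaced by an explicit functional of the vector. The new penalty is never larger than the old one, and it is $O(\sigma\sqrt w)$ for vectors with regular tails. A lower bound shows that, up to a term of the order of the oracle risk, it is optimal near every vector, including its leading constant.

## 1. INTRODUCTION

When an estimate has to be picked from a given family on the basis of the data, the natural benchmark is an oracle that knows the parameter. For linear functionals, a logarithmic factor is lost against this benchmark at the worst parameter. We determine how much has to be lost near each individual parameter, and give one rule that loses no more.

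We observe
$$X_i=\theta_i+\sigma\xi_i,\qquad i=1,2,\dots, \tag{1}$$
where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\sigma>0$ is known. The vector $\theta$ belongs to the set $\Theta$ of those elements of $\ell_2$ for which the series $S(\theta)=\sum_i\theta_i$ converges. The risk of an estimate $T$ is $R(T,\theta)=\mathbf E_\theta|T-S(\theta)|$.

Fix integers $w_{-1}=0$ and $1=w_0<w_1<\cdots$ such that
$$1<q\le w_{k+1}/w_k\le Q,\qquad k\ge0. \tag{2}$$
The indices $w_{j-1}<i\le w_j$ form the $j$th block, and $S_j(\theta)$ is the sum of the $\theta_i$ over it. The projection estimates, their biases, and the oracle risk are described by
$$\widehat S^k=\sum_{i\le w_k}X_i,\qquad b_k=\sum_{j>k}S_j(\theta),\qquad B_k=\sup_{j\ge k}|b_j|,\qquad r(\theta)=\min_{k\ge0}\{B_k+\sigma\sqrt{w_k}\}.$$
If all $\theta_i\ge0$, then $r(\theta)$ is within a factor 3 of $\min_kR(\widehat S^k,\theta)$.

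For the grid $w_k=(1+\alpha)^k$, Golubev [1, Theorem 1] minimized a risk envelope and obtained an estimate $T$ such that, up to rounding and the numbering of the blocks,
$$R(T,\theta)\le\Big(1+\frac{C\sqrt\alpha}{\gamma}\Big)\min_k\Big\{\sum_{j>k}|S_j(\theta)|+\sigma\sqrt{(1+\gamma)w_k\log w_k}+5\sigma\sqrt{\frac{w_k}{\alpha}}\Big\}+C\sigma. \tag{3}$$

The necessity of a logarithm in the worst case goes back to Lepski [2] and to Brown and Low [3]. Exact constants on smoothness classes were found in [4–6], and Cai and Low [7] determined the order of the cost of adaptation between convex classes. Oracle inequalities for general families of estimates were proved by Laurent, Ludeña, and Prieur [8], with a bias term equivalent to $B_k$, and by Spokoiny and Vial [9]. Golubev and Levit [10] treated Gaussian random $\theta$, and Golubev [11] returned to the present problem using envelopes and soft thresholding. In the bounds for fixed $\theta$ that are known to us, the penalty attached to an estimate does not depend on $\theta$.

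An example shows what every such bound misses. Take a large $k$ and two vectors. In the first, only $S_k$ is nonzero, and it equals $\frac12\sqrt{\log w_k}$ standard deviations of the noise in that block. In the second, each of $S_0,\dots,S_k$ equals that many standard deviations, and the other block sums vanish.

The first vector cannot be told reliably enough from zero. An estimate whose risk at zero is $O(\sigma)$ has, at this vector, risk at least of order $\sigma\sqrt{w_k\log w_k}$ (Lemma 5 below). All the biases of the second vector are at least as large as those of the first. Hence every valid bound $\min_l\{cB_l+\sigma p(l)\}$ with a fixed sequence $p$ is at least of the same order at the second vector, for any estimate. The same is true with $\sum_{j>l}|S_j|$ in place of $B_l$. Yet the second vector is easy, because its early blocks show that small projections are useless. Our estimate has risk $O(\sigma\sqrt{w_k})$ there.

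The method differs from that of [1] in two respects:

- the envelope is restarted at each candidate index $m$, so that $\log w_k$ becomes $\log(w_k/w_m)$;
- a candidate is tested through the Euclidean size of the *normalized* block sums that follow it, so that short blocks count as evidence even though they contribute little to the functional.

Theorem 1 is the resulting oracle inequality. Theorem 2 is a matching lower bound near every $\theta$.

## 2. ESTIMATION OF A LINEAR FUNCTIONAL

The letter $C$ stands for positive constants depending only on $q$ and $Q$. Further dependence is shown by subscripts. The norm $\|\cdot\|$ is Euclidean. Put
$$s_k=\sigma\sqrt{w_k},\qquad \sigma_j=\sigma\sqrt{w_j-w_{j-1}},\qquad \mu_j=\mu_j(\theta)=S_j(\theta)/\sigma_j .$$
The sum of the $X_i$ over the $j$th block, divided by $\sigma_j$, is $Z_j=\mu_j+\eta_j$, where the $\eta_j$ are independent $\mathcal N(0,1)$ variables. With $W_k=\sum_{j\le k}\sigma_j\eta_j$, we have $\widehat S^k-S(\theta)=W_k-b_k$.

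Let $\lambda_{mk}=\sqrt{\log(w_k/w_m)}$ for $k>m$, and $\lambda_{mk}=0$ otherwise. For $0\le m\le k$, condition (2) gives
$$\sum_{j\le k}\sigma_j^2=s_k^2,\qquad \sqrt{1-1/q}\;s_m\le\sigma_m\le s_m\le q^{-(k-m)/2}s_k, \tag{4}$$
$$e^{-\lambda_{mk}^2/2}=s_m/s_k,\qquad (k-m)\log q\le\lambda_{mk}^2\le(k-m)\log Q. \tag{5}$$
For $j>l$ we have $|S_j|\le2B_l$ and $\sigma_j^2\ge(q-1)q^{j-1-l}s_l^2$. Therefore
$$\Big(\sum_{j>l}\mu_j^2\Big)^{1/2}\le C_1\frac{B_l}{s_l},\qquad C_1=\frac{2\sqrt q}{q-1}. \tag{6}$$
The balance index $\kappa=\kappa(\theta)=\min\{k\ge0:B_k\le s_k\}$ satisfies
$$r(\theta)/2\le s_\kappa\le\sqrt Q\,r(\theta). \tag{7}$$
The second inequality holds because $s_j\ge s_\kappa$ for $j\ge\kappa$, while $B_j\ge B_{\kappa-1}>s_\kappa/\sqrt Q$ for $j<\kappa$.

### 2.1. Risk Envelope with a Moving Origin

We begin with a shifted form of [1, Lemma 1]. It says that $|b_k|+2s_k\lambda_{lk}+Cs_l$, as a function of $k$, is a risk envelope for every origin $l$.

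**Lemma 1.** *For every $l\ge0$,*
$$\mathbf E\sup_{k\ge0}\{|W_k|-2s_k\lambda_{lk}\}\le Cs_l .$$

**Proof.** By Doob's inequality,
$$\mathbf E\max_{k\le l}|W_k|\le2s_l. \tag{8}$$
Since $\mathbf E(|\eta_0|-y)_+\le e^{-y^2/2}$ for $y\ge0$, relations (4) and (5) give
$$\sum_{k>l}\mathbf E(|W_k|-2s_k\lambda_{lk})_+\le\sum_{k>l}s_k(s_l/s_k)^4\le Cs_l .$$
Adding the two bounds proves the lemma. △

### 2.2. Finding the Origin from the Observations

We want to accept an index $m$ if, for every $k>m$, the vector $(Z_{m+1},\dots,Z_k)$ shows no signal of length much above $\lambda_{mk}$. Its norm is not a suitable statistic. The noise alone has length about $\sqrt{k-m}$, which is of the order of $\lambda_{mk}$ and would spoil the leading constant.

Instead we measure the distance to a set that contains the typical noise but contributes only $O(s_k)$ to the functional. For $0\le m<k$, define
$$G_{mk}=\Big\{(g_{m+1},\dots,g_k):\ \sum_{j=l+1}^kg_j^4\le6(k-l)\ \text{ for } l=m,\dots,k-1\Big\}.$$
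This set is convex, compact, and symmetric. For a sequence $z$, write $z_{(m,k]}=(z_{m+1},\dots,z_k)$, and let $d_{mk}(z)$ be the Euclidean distance from $z_{(m,k]}$ to $G_{mk}$.

Choose $a_0=a_0(q)>2$ so that
$$\sum_{n\ge1}\exp\{-(a_0/2-1)\sqrt{n\log q}\}\le\tfrac12, \tag{9}$$
and fix a number $a\ge a_0$. We call the interval $(m,k]$ *quiet* for $\theta$ if
$$\operatorname{dist}(\mu_{(m,k]},\,2G_{mk})\le\lambda_{mk}+a+2\sqrt{\log(k-m)}. \tag{10}$$
The new penalty is the part of the functional that is hidden in a quiet interval:
$$H_k(\theta)=\max_{m<k:\ (m,k]\text{ quiet}}\ \min\Big\{\Big|\sum_{j=m+1}^kS_j(\theta)\Big|,\ \sigma\sqrt{w_k\log\frac{w_k}{w_m}}\Big\}. \tag{11}$$
The maximum over the empty set is zero. Clearly $H_k(\theta)\le\sigma\sqrt{w_k\log w_k}$.

By the Cauchy–Schwarz inequality, $\|g\|\le2\sqrt{k-m}$ on $G_{mk}$. Hence every quiet interval satisfies
$$\sum_{j=m+1}^k\mu_j^2<M^2(k-m),\qquad M=6+a+\sqrt{\log Q}. \tag{12}$$
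Thus the logarithm in (11) extends only over a stretch of blocks on which the mean square signal-to-noise ratio is bounded.

### 2.3. Method of Estimating a Linear Functional

The estimate is the projection estimate
$$\widehat S=\widehat S^K,\qquad K=\min\{m\ge0:\ d_{mk}(Z)\le\lambda_{mk}+a\ \text{ for all }k>m\}. \tag{13}$$
Taking the smallest accepted index is Lepski's idea [2]. Thresholds involving the logarithm of a ratio of variances or risks occur in [4, 7]. The new ingredients are the statistic $d_{mk}$ and the penalty (11).

**Theorem 1.** *For every $a\ge a_0$ and $\theta\in\Theta$, the index $K$ is almost surely finite, and*
$$R(\widehat S,\theta)\le\inf_{k\ge0}\Big\{\Big(1+\frac Ca\Big)B_k+H_k(\theta)+Ca\,\sigma\sqrt{w_k}\Big\}. \tag{14}$$
*In particular, with $H(\theta)=H_{\kappa(\theta)}(\theta)$,*
$$R(\widehat S,\theta)\le H(\theta)+Ca\,r(\theta). \tag{15}$$

To compare (14) with (3), take $\delta>0$ and $a=\max(a_0,C/\delta)$, and replace $H_k$ by its largest possible value. Since $Ca\sqrt w\le\delta\sqrt{w\log w}+C_\delta$, we obtain
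$$R(\widehat S,\theta)\le(1+\delta)\min_k\{B_k+\sigma\sqrt{w_k\log w_k}\}+C_\delta\sigma .$$
Here $B_k\le\sum_{j>k}|S_j|$, and the distinct values of $\lfloor(1+\alpha)^k\rfloor$ satisfy (2). So (3) is recovered for all fixed $\alpha$ and $\gamma$, with an additive constant depending on them.

For many vectors (14) gives much more. The following condition does not involve $\sigma$. It is an analog of the polished tail condition introduced for credible sets in [12].

**Corollary 1.** *Suppose that, for some integer $\ell\ge1$ and some $D\ge1$,*
$$\sup_{i\ge j}|\mu_i|\le D\max_{j\le i<j+\ell}|\mu_i|\qquad\text{for all }j\ge1. \tag{16}$$
*Then $H_k(\theta)\le C_aD\sqrt\ell\,s_k$ for all $k$, and $R(\widehat S,\theta)\le C_aD\sqrt\ell\;r(\theta)$.*

For example, (16) holds with $\ell=1$ and $D=C$ if $\theta_i\ge0$ and $\sqrt i\,\theta_i$ does not increase. Uniformly over these vectors and over $\sigma$, our estimate is within a constant factor of the best projection estimate. For $\theta_i=i^{-\beta}$, $\beta>1$, its risk is $O(\sigma^{(2\beta-2)/(2\beta-1)})$ as $\sigma\to0$. The right-hand side of (3) exceeds this rate by a factor of order $(\log(1/\sigma))^{(\beta-1)/(2\beta-1)}$.

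We now show that $H(\theta)$ cannot be reduced. Some condition on the competing estimate is needed, since $\widehat S^{\kappa(\theta)}$, tailored to a given $\theta$, has risk $O(r(\theta))$ there. We ask only that the competitor do well on the easy sets
$$\mathcal V_m=\{\vartheta\in\Theta:\ |\mu_j(\vartheta)|\ge M\text{ for }1\le j\le m,\quad \mu_j(\vartheta)=0\text{ for }j>m\}.$$
On $\mathcal V_m$ we have $B_m=0$ and, by (12), $H_m=0$. Hence $R(\widehat S,\vartheta)\le Ca\,s_m$ there.

Let $U_\varepsilon(\theta)$ consist of the vectors $\theta'$ obtained from $\theta$ by adding a constant on each of the blocks $j=0,\dots,\kappa(\theta)$, in such a way that
$$|S_j(\theta')-S_j(\theta)|\le\varepsilon|S_j(\theta)|+\frac{M_1}{\varepsilon}\,\sigma_j,\qquad M_1=2M+\frac{80}{\sqrt{\log q}} .$$
Each of these block sums moves by a small fraction of itself plus a bounded number of standard deviations. By (7), $r(\theta')\le Cr(\theta)$ on $U_\varepsilon(\theta)$.

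**Theorem 2.** *Let $\theta\in\Theta$, $\varepsilon\in(0,1)$, and $A\ge2$. Let $T$ be any estimate such that*
$$R(T,\vartheta)\le A\sigma\sqrt{w_m}\qquad\text{for all }m\le\kappa(\theta)\text{ and }\vartheta\in\mathcal V_m. \tag{17}$$
*Then*
$$\sup_{\theta'\in U_\varepsilon(\theta)}R(T,\theta')\ge\max\Big\{\frac{r(\theta)}{C},\ (1-\varepsilon)H(\theta)-C_{a,\varepsilon}\,r(\theta)\sqrt{\log A}\Big\}. \tag{18}$$

Suppose that the risk of $T$ nowhere exceeds a fixed multiple of the risk of $\widehat S$. Then (17) holds with a constant $A$. By (15) and (18), the maximal risk of $T$ on $U_\varepsilon(\theta)$ is at least a constant times $R(\widehat S,\theta)$, for every $\theta$. When $H(\theta)/r(\theta)\to\infty$, it is at least $(1-\varepsilon-o(1))R(\widehat S,\theta)$, and $\widehat S$ does not depend on $\varepsilon$.

In this sense $H(\theta)$ is the local price of adaptation. We do not determine the best constant in front of $r(\theta)$. Benchmarks attached to individual parameters were developed, up to constants and under a convexity constraint, by Cai and Low [13].

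Every estimate that obeys (3), and also $\widehat S$, satisfies for some $A_0\ge1$
$$R(T,\vartheta)\le A_0\sigma\sqrt{w_m\log(ew_m)}\quad\text{whenever }S_j(\vartheta)=0\text{ for all }j>m. \tag{19}$$
Theorem 2 applies to all such estimates, with $\sqrt{\log A}$ of order $\sqrt{\log\log w_\kappa}$ for large $\kappa$. On classes closed under shrinking, the comparison needs no neighborhoods.

**Corollary 2.** *Let $\mathcal F\subset\Theta$ be closed under multiplication of any one coordinate by a number in $[0,1]$, and let $\bar r=\sup_{\mathcal F}r(\theta)<\infty$. If $T$ satisfies (19), then for every $\varepsilon\in(0,1)$*
$$\sup_{\mathcal F}R(T,\theta)\ge(1-\varepsilon)\sup_{\mathcal F}R(\widehat S,\theta)-C_{a,\varepsilon}\,\bar r\sqrt{\log(2A_0)+\log\log(e\bar r/\sigma)} .$$

The class need not be convex. If $\bar r/\sigma\to\infty$ and adaptation on $\mathcal F$ costs a positive power of $\log(\bar r/\sigma)$, the last term is negligible. Then $\widehat S$ has the smallest asymptotic constant on $\mathcal F$ among all estimates satisfying (19) with bounded $A_0$.

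## 3. AUXILIARY RESULTS

Let $\Phi$ be the standard normal distribution function. We use the Gaussian isoperimetric inequality [14] in the following form. If a closed set has standard Gaussian measure at least $1/2$, then its closed Euclidean $x$-neighborhood has measure at least $\Phi(x)$ for every $x\ge0$.

**Lemma 2.** *Let $n=k-m\ge1$. For all $g\in G_{mk}$ and $t>0$,*
$$\sum_{j=m+1}^k\sigma_j|g_j|\le Cs_k,\qquad \sum_{j=m+1}^k(|g_j|-t)_+^2\le\frac{6n}{t^2}. \tag{20}$$
*Moreover,*
$$\mathbf P\{d_{mk}(\eta)>x\}\le e^{-x^2/2},\qquad x\ge0. \tag{21}$$

**Proof.** The definition of $G_{mk}$ gives $|g_j|\le[6(k-j+1)]^{1/4}$. Together with (4), this proves the first bound in (20). The second follows from $(|g_j|-t)_+^2\le g_j^4/t^2$.

The averages $i^{-1}\sum_{j=k-i+1}^k\eta_j^4$, $i=1,\dots,n$, form a nonnegative reversed martingale with mean 3. By Doob's maximal inequality, their maximum exceeds 6 with probability at most $1/2$. Thus $G_{mk}$ has Gaussian measure at least $1/2$. The probability in (21) is therefore at most $1-\Phi(x)\le e^{-x^2/2}$. △

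The thresholds in (13) are small for neighboring indices, so one false rejection may be followed by others. The next lemma controls all such chains at once.

**Lemma 3.** *If $\sum_{j>l}\mu_j^2\le a^2/4$, then $K<\infty$ almost surely and $\mathbf E_\theta|W_K|\le Cs_l$.*

**Proof.** For $l\le m<k$, let $F_{mk}=\{d_{mk}(Z)>\lambda_{mk}+a\}$. Since $d_{mk}(Z)\le d_{mk}(\eta)+a/2$, relations (21) and (5) give
$$\mathbf P_\theta(F_{mk})\le e^{-(\lambda_{mk}+a/2)^2/2}\le\frac{s_m}{s_k}\,e^{-a\lambda_{mk}/2}. \tag{22}$$

Call a chain $l=k_0<k_1<\dots<k_p$, $p\ge1$, *rejected* if all the events $F_{k_{i-1}k_i}$ occur. These events involve disjoint sets of blocks, so they are independent. Put
$$V=\sum_{\text{rejected chains}}s_{k_p}\exp\Big\{\sum_{i=1}^p\lambda_{k_{i-1}k_i}\Big\}.$$
When the bounds (22) are multiplied along a chain, the ratios telescope to $s_l/s_{k_p}$. Summing over the increments $k_i-k_{i-1}$ and using (5) and (9), we get
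$$\mathbf E_\theta V\le s_l\sum_{p\ge1}\Big(\sum_{n\ge1}e^{-(a/2-1)\sqrt{n\log q}}\Big)^p\le s_l .$$

Each term of $V$ is at least $\sigma$, so almost surely there are finitely many rejected chains. Let $\tau$ be the largest of their endpoints, with $\tau=l$ if there are none. No event $F_{\tau k}$ occurs, since it would produce a rejected chain ending at $k>\tau$. Hence $K\le\tau$.

For a chain ending at $\tau$, we have $\lambda_{l\tau}\le\sum_i\lambda_{k_{i-1}k_i}$. Consequently
$$s_K\lambda_{lK}\le s_\tau\lambda_{l\tau}\le V .$$
Lemma 1 now gives $\mathbf E_\theta|W_K|\le Cs_l+2\mathbf E_\theta V\le Cs_l$. △

**Lemma 4.** *For every $k\ge0$,*
$$\mathbf E_\theta|\widehat S^K-\widehat S^k|\,\mathbf 1\{K<k\}\le H_k(\theta)+Ca\,s_k .$$

**Proof.** Suppose that $K=m<k$. By (13), $Z_{(m,k]}=g+v$ with $g\in G_{mk}$ and $\|v\|\le\lambda_{mk}+a$. The Cauchy–Schwarz inequality, (4), and (20) yield
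$$|\widehat S^m-\widehat S^k|=\Big|\sum_{j=m+1}^k\sigma_jZ_j\Big|\le s_k(\lambda_{mk}+a+C). \tag{23}$$
We also have $|\widehat S^m-\widehat S^k|\le|b_m-b_k|+2\max_{j\le k}|W_j|$. If $(m,k]$ is quiet, these two bounds give
$$|\widehat S^m-\widehat S^k|\le H_k(\theta)+(a+C)s_k+2\max_{j\le k}|W_j| .$$
By (8), the total contribution of such $m$ to the expectation is at most $H_k(\theta)+Ca\,s_k$.

Now suppose that $(m,k]$ is not quiet. Since $\mu=Z-\eta$ and $G_{mk}$ is convex and symmetric,
$$\operatorname{dist}(\mu_{(m,k]},2G_{mk})\le d_{mk}(Z)+d_{mk}(\eta).$$
Thus $K=m$ forces $d_{mk}(\eta)>2\sqrt{\log(k-m)}$. By (21), this has probability at most $(k-m)^{-2}$. In view of (23), the remaining indices contribute at most
$$s_k\sum_{n\ge1}\big(\sqrt{n\log Q}+a+C\big)n^{-2}\le Ca\,s_k .\qquad\triangle$$

The lower bounds rest on a version, for absolute loss, of the constrained risk inequality of [3].

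**Lemma 5.** *Let $\theta',\theta''\in\Theta$ and $\|\theta'-\theta''\|\le\sigma d$. For every estimate $T$ and every $x\ge0$,*
$$R(T,\theta')+e^{(d+x)^2/2}R(T,\theta'')\ge\Phi(x)\,|S(\theta')-S(\theta'')| .$$

**Proof.** Put $d_0=\|\theta'-\theta''\|/\sigma$. Under $\mathbf P_{\theta'}$, the logarithm of $d\mathbf P_{\theta'}/d\mathbf P_{\theta''}$ is $\mathcal N(d_0^2/2,d_0^2)$. Hence the event on which this ratio is at most $e^{(d+x)^2/2}$ has $\mathbf P_{\theta'}$-probability at least $\Phi(x)$. Integrate
$$|S(\theta')-S(\theta'')|\le|T-S(\theta')|+|T-S(\theta'')|$$
over this event with respect to $\mathbf P_{\theta'}$, and change the measure in the last term. △

Let $\Pi_m\theta$ be obtained from $\theta$ by subtracting, on each block $j>m$, the mean of $\theta$ over that block. The partial sums of the subtracted vector are monotone within blocks and converge along the ends of the blocks. So $\Pi_m\theta\in\Theta$, and
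$$\|\theta-\Pi_m\theta\|^2=\sigma^2\sum_{j>m}\mu_j^2,\qquad S(\theta)-S(\Pi_m\theta)=\sum_{j>m}\sigma_j\mu_j. \tag{24}$$

**Lemma 6.** *Let $\theta\in\Theta$, $k=\kappa(\theta)$, and $\varepsilon\in(0,1)$. There exist $m\le k$ and numbers $\mu'_j$, $j>m$, with the following properties.*

*(i) For $j>k$, $\mu'_j=\mu_j$. For $m<j\le k$, the number $\mu_j'$ lies between $0$ and $\mu_j$, and $|\mu'_j-\mu_j|\le\varepsilon|\mu_j|+M_1/\varepsilon$.*

*(ii) Let $\theta'\in\Theta$ satisfy $\mu_j(\theta')=\mu'_j$ for all $j>m$. If $R(T,\Pi_m\theta')\le As_m$ with $A\ge2$, then*
$$R(T,\theta')\ge(1-\varepsilon)H(\theta)-C_{a,\varepsilon}\,r(\theta)\sqrt{\log A}. \tag{25}$$

**Proof.** If $H(\theta)=0$, take $m=k$. Otherwise let $m$ attain the maximum in (11), and put
$$n=k-m,\qquad\lambda=\lambda_{mk},\qquad\delta=\frac\varepsilon2,\qquad t=\frac{20}{\delta\sqrt{\log q}} .$$
Define $\mu'_j=\mu_j$ for $j>k$, and
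$$\mu'_j=(1-\delta)\operatorname{sign}(\mu_j)\,(|\mu_j|-2t)_+,\qquad m<j\le k .$$
Since $|\mu_j'-\mu_j|\le\delta|\mu_j|+2t$, property (i) holds.

To prove (ii), let $L=L(q,a,\varepsilon)$ be a large constant. If $\lambda<L\sqrt{\log A}$, then by (7)
$$H(\theta)\le s_k\lambda\le L\sqrt Q\,r(\theta)\sqrt{\log A},$$
and (25) is trivial. Assume from now on that $\lambda\ge L\sqrt{\log A}$.

By (10), $\mu_{(m,k]}=2g+v$ with $g\in G_{mk}$ and $\|v\|\le\lambda+a+2\sqrt{\log n}$. Also,
$$(|\mu_j|-2t)_+\le|v_j|+2(|g_j|-t)_+ .$$
We apply (20) to the blocks in $(m,k]$ and (6) to the blocks beyond $k$. By (24),
$$\frac{\|\theta'-\Pi_m\theta'\|}{\sigma}\le(1-\delta)\lambda+a+2\sqrt{\log n}+\frac{2\sqrt{6n}}t+C_1 .$$
By (5), $n\le\lambda^2/\log q$. Hence $2\sqrt{6n}/t\le\delta\lambda/4$, and also $a+2\sqrt{\log n}+C_1\le\delta\lambda/4$ if $L$ is large enough. So Lemma 5 applies to $\theta'$ and $\Pi_m\theta'$ with
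$$d=(1-\delta/2)\lambda,\qquad x=\delta\lambda/4 .$$

Increasing $L$ if necessary, we have $\Phi(x)\ge1-\delta$ and $L^2\ge8/\delta$. Since $(d+x)^2\le(1-\delta/4)\lambda^2$, relation (5) gives
$$e^{(d+x)^2/2}R(T,\Pi_m\theta')\le As_ke^{-\delta\lambda^2/8}\le s_k .$$
Finally, by (24), (4), and the bound $|b_k|\le s_k$,
$$|S(\theta')-S(\Pi_m\theta')|\ge(1-\delta)|b_m-b_k|-2t\sum_{j\le k}\sigma_j-|b_k|\ge(1-\delta)H(\theta)-\frac{Cs_k}\varepsilon .$$
Lemma 5 now yields $R(T,\theta')\ge(1-\delta)^2H(\theta)-Cs_k/\varepsilon$. In view of (7), this implies (25). △

## 4. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Fix $k$, and let $l$ be the smallest index such that $l\ge k$ and $s_l\ge2C_1B_k/a$. By (2),
$$s_l\le s_k+2C_1\sqrt Q\,B_k/a .$$
Since $B_l\le B_k$, inequality (6) shows that Lemma 3 applies. Thus $K$ is almost surely finite, and
$$\mathbf E_\theta|W_K|\le Cs_k+CB_k/a. \tag{26}$$

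If $K\ge k$, then $|\widehat S-S(\theta)|\le B_k+|W_K|$. If $K<k$, we compare $\widehat S$ with $\widehat S^k$. In both cases,
$$|\widehat S-S(\theta)|\le B_k+|W_K|+|W_k|+|\widehat S^K-\widehat S^k|\,\mathbf 1\{K<k\}.$$
Taking expectations and using (26) and Lemma 4, we obtain (14). The choice $k=\kappa(\theta)$, together with (7), gives (15). △

**Proof of Theorem 2.** Take $m$ and $\mu'_j$, $j>m$, from Lemma 6. For $j\le m$, put $\mu'_j=\mu_j$ if $|\mu_j|\ge M$, and $\mu'_j=M$ otherwise. These changes do not exceed $2M$. Let $\theta'$ be obtained from $\theta$ by adding constants on the blocks so that $\mu_j(\theta')=\mu'_j$ for all $j$. Then $\theta'\in U_\varepsilon(\theta)$ and $\Pi_m\theta'\in\mathcal V_m$. By (17), inequality (25) applies and gives the second bound in (18).

For the first bound, let $\theta''\in U_\varepsilon(\theta)$ be obtained from $\theta$ by increasing $\mu_\kappa$ by 1. Lemma 5 with $d=1$ and $x=0$ gives
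$$R(T,\theta)+e^{1/2}R(T,\theta'')\ge\sigma_\kappa/2 .$$
By (4) and (7), $\sigma_\kappa\ge r(\theta)/C$. △

**Proof of Corollary 1.** Let $(m,k]$ be quiet, and put $n=k-m$. Let $I^+$ consist of the $\lfloor n/2\rfloor$ largest indices of this interval, and let $I^-$ consist of the others. By the Cauchy–Schwarz inequality, (4), and (12),
$$\sum_{j\in I^-}|S_j|\le M\sqrt n\,q^{-\lfloor n/2\rfloor/2}s_k\le CMs_k .$$

We claim that $|\mu_j|\le2DM\sqrt\ell$ on $I^+$. For $n<2\ell$, this follows directly from (12). For $n\ge2\ell$, the set $I^-$ contains at least $n/(4\ell)$ disjoint runs of $\ell$ consecutive indices. By (12), the sum of the $\mu_j^2$ over one of these runs is at most $4\ell M^2$. Applying (16) at the start of that run proves the claim.

By (4), it follows that $\sum_{j\in I^+}|S_j|\le CDM\sqrt\ell\,s_k$. This proves the bound on $H_k(\theta)$. The bound on the risk follows from (15) and (7). △

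**Proof of Corollary 2.** For $\theta\in\mathcal F$, take $m$ and $\mu'_j$ from Lemma 6. On each block $m<j\le\kappa$ with $\mu_j\ne0$, multiply $\theta$ by $\mu_j'/\mu_j\in[0,1]$. Only finitely many coordinates change, so the resulting vector $\theta'$ belongs to $\mathcal F$.

By (19), inequality (25) holds with $A=2A_0\sqrt{\log(ew_\kappa)}$. Combining it with (15), we get
$$\sup_{\vartheta\in\mathcal F}R(T,\vartheta)\ge(1-\varepsilon)R(\widehat S,\theta)-C_{a,\varepsilon}\,\bar r\sqrt{\log A}.$$
Since $\bar r\ge\sigma$ and, by (7), $w_\kappa\le Q(\bar r/\sigma)^2$, we have
$$\log A\le C\,[\log(2A_0)+\log\log(e\bar r/\sigma)] .$$
It remains to take the supremum over $\theta\in\mathcal F$. △
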